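\documentclass[11pt]{amsart}
\usepackage[headings]{fullpage}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corr}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\Mat}{\operatorname{Mat}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\CH}{\operatorname{CH}}
\newcommand{\done}{\hspace*{\fill}$\square$\medskip}

\begin{document}

\title{The Shortest Controller of a Very General System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\noindent This paper calculates the least number of laws in a controller that reduces an $n$-D system to the zero behavior. The system has $k$ attributes and $\ell$ laws, and is {\it very general}: every entry of its matrix is a Laurent polynomial involving at least the monomials $1,\sigma_1^{\pm1},\dots,\sigma_n^{\pm1}$, and all the coefficients are algebraically independent. The controller may have any order. The number is $k-t$, where $t=\min\{k,\ \ell,\ (\max(k,\ell)-n)_+\}$. In particular, when $k,\ell\le n$, no controller is shorter than the one that sets every attribute to zero. For these systems the formula determines the largest degree of autonomy attainable with a given number of laws, and the exact extent of Serre's reduction. The lower bound comes from the non-vanishing of a zero cycle on a determinantal hypersurface.
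\end{abstract}

\maketitle

{\tiny \hspace{1cm}AMS classification: 93B25, 39A14, 13C10, 14C25, 14M12}

\section{Introduction}

An $n$-D system is the set of solutions $w:\mathbb{Z}^n\to\C^k$ of some $\ell$ linear partial difference equations, its laws. A controller imposes further laws. Its effect can be measured by the degree of autonomy \cite{wro,nr} of the controlled system, which is the codimension of the characteristic variety, and is infinite for the zero behavior. Shankar and Rocha \cite{sr} ask how small a controller can be if it is to produce a prescribed increase in this degree. In this paper we measure a controller by the number of its laws, and answer the question for very general systems.

The analysis in \cite{sr} rests on a theorem of Macaulay. If $m$ laws are added and the resulting system is not zero, then its degree of autonomy is at most $(\ell+m-k+1)_+$, where $a_+=\max(a,0)$. Generic laws attain this bound, and in this sense a generic controller is maximally efficient. Macaulay's theorem is silent, however, about controllers that remove the characteristic variety altogether. Generic laws do so only when $m\ge n+k-\ell$, whereas the $k$ laws $w_1=\dots=w_k=0$ always do. Between these lie controllers of arbitrarily high order, designed with full knowledge of the system. Can one of them reduce a general system to zero with fewer laws?

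Let $\mu$ be the least number of laws that suffice. It is the minimal number of generators of the module presented by the matrix of the system. It is therefore also the least number of outputs from which $w$ is observable, and the least number of unknowns in an equivalent system. Suppose that every entry of the matrix involves at least the monomials $1,\sigma_i^{\pm1}$, and that the coefficients are algebraically independent. We prove in Theorem 4.1 that
\[
\mu=\begin{cases}\min\{k,\ (n+k-\ell)_+\}&\text{if }\ell\ge k,\\ \max\{k-\ell,\ \min(k,n)\}&\text{if }\ell\le k.\end{cases}
\]
Thus unknowns and equations can be removed in pairs until neither number exceeds $n$, or one of them is exhausted, and no further. It follows that for such a system a very general controller is optimal for every $m$ exactly when $\ell\ge\max(k,n)$. For the other systems we find all the $m$ for which it is not optimal.

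The upper bound on $\mu$ is a routine consequence of the theorem of Quillen, Suslin and Swan, and agrees with what the bounds of Forster and Swan \cite{fo,sw1} lead one to expect. The content of the paper is the lower bound. The removal of unknowns and equations is called Serre's reduction, and Boudellioua-Quadrat \cite{bq} and Cluzeau-Quadrat \cite{cq} give criteria and algorithms for it. That zero cycles obstruct the generation of modules is known from Bloch-Murthy-Szpiro \cite{bms} and Murthy \cite{mu}, and Asok-Opie-Shin-Syed \cite{aoss} have recently extended the obstruction theory for projective modules. Modules on which the obstruction is nonzero are constructed in \cite{bms} and by Gorchinskiy \cite{go}, the latter on open subsets of products of curves. These are special constructions. We know of no earlier evaluation of the obstruction for the general matrix of a given size and order.

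We must show that the top power of a divisor class on a very general determinantal hypersurface is not supported at infinity. We detect it by its variation in the family of all such hypersurfaces, an idea that goes back to Mumford \cite{mum} and was developed by Nori \cite{no} and Voisin \cite{vo}. O'Grady \cite{og} proves related results on products of divisors on surfaces in $\PP^3$. Nori's theorem requires sufficiently ample equations, and does not apply here, as our equations are linear in one set of variables and have low degree in the other. In its place we use a complex of vector bundles modelled on Cartan's complex for equivariant cohomology \cite{gs}. This construction is the main new step.

\medskip
\noindent Remark: We also prove the formula for systems over $\mathbb{N}^n$, that is for polynomial matrices, if the entries involve all monomials of degree at most 2. If $\max(k,\ell)\ge 2n-1$, then degree at most 1 is enough.

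\section{Very general systems}

Let $A$ be either the Laurent polynomial ring $\C[\sigma_1^{\pm1},\dots,\sigma_n^{\pm1}]$ or the polynomial ring $\C[\sigma_1,\dots,\sigma_n]$, $n\ge1$. Let $U$ be $(\C^*)^n$ or $\C^n$ accordingly. An $\ell\times k$ matrix $R$ over $A$ defines a behavior $\mathcal{B}(R)$ on $\mathbb{Z}^n$ or $\mathbb{N}^n$, and a module $M_R=A^k/A^\ell R$. Its characteristic variety is the set of $x\in U$ where $R(x)$ has rank less than $k$. The degree of autonomy $\delta(\mathcal{B}(R))$ is the codimension of this variety \cite{wro,nr}, and is $\infty$ if the variety is empty.

A controller with $m$ laws is an $m\times k$ matrix $C$. The controlled system $\mathcal{B}(R)\cap\mathcal{B}(C)$ is defined by the matrix $(R;C)$ obtained by adjoining the rows of $C$ to $R$. By Oberst's duality \cite{ob}, it is zero if and only if the rows of $C$ generate $M_R$. This is the case if and only if $(R;C)$ has a left inverse over $A$, or again, has rank $k$ at every point of $U$. We write $\mu(R)$ for the minimal number of generators of $M_R$.

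\medskip
\noindent Definition: Fix for each position $(i,j)$ a finite set $\Lambda_{ij}$ of monomials, its {\em stencil}. A matrix $R$ is {\em very general} with these stencils if its $(i,j)$-th entry is a linear combination of the monomials in $\Lambda_{ij}$, and the coefficients of all the entries, taken together, are algebraically independent over $\Q$.

\medskip
The very general matrices form the complement of countably many hypersurfaces in the space of coefficients, hence a set of full measure. A constructible set defined over $\Q$ contains a given very general matrix if and only if it is Zariski dense. We say that $R$ is {\em admissible} if it is very general, and one of the following holds.
\begin{enumerate}
\item[(a)] $A$ is the Laurent ring, and every stencil contains $1,\sigma_1^{\pm1},\dots,\sigma_n^{\pm1}$.
\item[(b)] $A$ is the polynomial ring, and every stencil contains all monomials of degree at most 2.
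\item[(c)] $A$ is the polynomial ring, every stencil contains $1,\sigma_1,\dots,\sigma_n$, and $\max(k,\ell)\ge 2n-1$.
\end{enumerate}
Case (a) includes the very general element of the space $\mathcal{M}_{\ell,k}(d)$ of \cite{sr}, for every $d\ge1$.

We use two classical results.

\medskip
\noindent Theorem (Macaulay, see \cite{en}): If $M_R\neq0$, then $\delta(\mathcal{B}(R))\le(\ell-k+1)_+$.

\smallskip
\noindent Theorem (Quillen, Suslin, Swan, see \cite{lam}): Finitely generated projective $A$-modules are free.

\begin{lemma}
Let $R$ be very general, with every stencil containing $1$. Then $\delta(\mathcal{B}(R))\ge \ell-k+1$. In particular, if $\ell-k+1>n$, then $R$ has rank $k$ at every point of $U$.
\end{lemma}

\noindent Proof: The triples $(R,x,[v])$ with $R(x)v=0$ form a vector bundle over $U\times\PP^{k-1}$, of corank $\ell$ in the trivial bundle of all matrices with the given stencils. The fibre over a very general $R$ is therefore empty or of dimension $n+k-1-\ell$. It maps onto the characteristic variety. \done

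From now on, set
\[
t=\min\{k,\ \ell,\ (\max(k,\ell)-n)_+\}.
\]

\begin{proposition}
Let $R$ be as in Lemma 2.1. Then invertible row and column operations over $A$ bring $R$ to the form $\operatorname{diag}(I_t,R')$. In particular $\mu(R)\le k-t$.
\end{proposition}

\noindent Proof: We may assume that $t>0$, and by transposing, that $\ell\ge k$. Then $\ell-t+1>n$, so by Lemma 2.1 the first $t$ columns have rank $t$ everywhere. They span a direct summand of $A^\ell$, whose complement is projective and hence free. Row operations therefore turn them into the first $t$ columns of the identity, and column operations clear the rest of the first $t$ rows. \done

\noindent {\bf Example} ($n=k=\ell=2$): Here $t=0$. For an admissible $R$ the characteristic variety is a smooth affine curve, and $M_R$ is a line bundle on it. One law suffices exactly when this bundle is trivial, that is, when its divisor class on the complete curve is a combination of the points at infinity. So $\mu(R)$ depends on the position of a point in a Jacobian, which no count of dimensions can see. If instead the entries are general polynomials of degree 1, the curve is a conic, the bundle is trivial, and $\mu(R)=1$. This is why (c) carries a condition on the size. \done

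\section{A zero cycle on the characteristic variety}

In this section $n\ge2$, and all matrices are square of size $K\ge n$. In case (c) we assume $K\ge2n-1$. Every stencil is the smallest one allowed in (a), (b) or (c), and $V$ denotes its linear span. The aim is Theorem 3.1.

We first choose a smooth projective variety $P\supset U$, and two line bundles $H$ and $\omega$ on it. In cases (b) and (c), let $P=\PP^n$ and $\omega=\OO(-n-1)$, and let $H=\OO(2)$ and $H=\OO(1)$ respectively.

In case (a), the monomials $1,\sigma_i,\sigma_i^{-1}$ embed $U$ in
\[
P_0=\{y_1z_1=\dots=y_nz_n=w^2\}\subset\PP^{2n}
\]
as the locus $w\ne0$. The locus $w=0$ has dimension $n-1$, so $P_0$ is an irreducible complete intersection, with canonical bundle $\OO(-1)$. It is singular only where $y_i=z_i=0$ for some $i$, which is in codimension 2. Hence it is a normal toric variety, and has rational singularities \cite{cls}. Let $P\to P_0$ be a projective toric resolution, let $H$ be the pullback of $\OO(1)$, and let $\omega=H^{-1}$. A vector bundle on $P_0$ and its pullback to $P$ have the same cohomology.

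In every case $V$ is a space of sections that generates $H$, the components of the divisor $D=P\setminus U$ are smooth, all these data are defined over $\Q$, and $H^n(P,\omega)\ne0$. Put
\[
N=\ker(V\otimes\OO_P\to H),\qquad \omega_K=\omega\otimes H^{K}.
\]

\begin{lemma}
If $0\le j\le n-1$ and $a+b\le j$, then $H^{n-j}(P,\,N^{*\otimes a}\otimes N^{\otimes b}\otimes\omega_K)=0$.
\end{lemma}

\noindent Proof: The tensor powers of $0\to H^{-1}\to V^*\otimes\OO_P\to N^*\to0$ give a left resolution of $N^{*\otimes a}$ whose $c$-th term is a sum of copies of $H^{-c}$, $0\le c\le a$. So it suffices to prove that
\[
H^q(P,\,N^{\otimes b}\otimes\omega\otimes H^{K-c})=0,\qquad q=n-j+c\ge1.
\]

In cases (b) and (c), the sequence defining $N$ shows that it is 1-regular on $\PP^n$. Hence $N^{\otimes b}$ is $b$-regular \cite[Proposition 1.8.9]{la}, and $H^q(N^{\otimes b}(s))=0$ when $s+q\ge b$. In case (b) we have $s+q=2K-c-1-j\ge j+1-c>b$. In case (c) we have $s+q=K-1-j\ge 2n-2-j\ge b$.

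In case (a), $N$ is the pullback of $\Omega_{\PP^{2n}}(1)$. By the Koszul resolution of $\OO_{P_0}$, it suffices to show that
\[
H^i(\PP^{2n},\,\Omega(1)^{\otimes b}(s))=0\qquad\text{for } i=q+p,\quad s=K-c-1-2p,\quad 0\le p\le n.
\]
The bundle $\Omega(1)^{\otimes b}$ is a sum of Schur functors $S_\nu(\Omega(1))$, where $\nu$ is a partition of $b$. By Bott's theorem \cite[Chapter 4]{we}, if $i\ge1$ and $H^i(S_\nu(\Omega(1))(s))\ne0$, then $\nu_i\ge s+i+1$. Here $s+i+1=K+n-j-p\ge n+1-p$, and $i\ge p+1$. Non-vanishing would thus give $b\ge i\nu_i\ge(p+1)(n+1-p)\ge n+1$, which is false. \done

Let $S=V\otimes\Mat_K$ be the space of our matrices, and let
\[
\mathcal{X}=\{(R,x,[v])\ |\ R(x)v=0\}\subset S\times P\times\PP^{K-1}.
\]
It is a vector bundle over $P\times\PP^{K-1}$, hence it is smooth over $P$. Let $L$ be the pullback of $\OO_{\PP^{K-1}}(1)$, and let $h=c_1(L)$. By generic smoothness there is a dense open $S^\circ\subset S$, defined over $\Q$, over which $\mathcal{X}$ is smooth of relative dimension $n-1$, with fibres $X_R$ transverse to each component of $D$. The part $X_R^\circ$ of $X_R$ lying over $U$ is a resolution of the characteristic variety.

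Fix $R\in S^\circ$, write $X=X_R$, and let $\pi:X\to P$ be the projection. Let $G$ be the restriction to $X$ of the relative tangent bundle of $\mathcal{X}\to P$. Explicitly, let $\mathcal{F}=(S\otimes\OO_X)\oplus(\C^K\otimes L)$, and let $\widehat G$ be the kernel of the surjection
\[
\mathcal{F}\longrightarrow\C^K\otimes H\otimes L,\qquad(\dot R,\dot v)\mapsto\dot R(x)v+R(x)\dot v.
\]
The Euler vector $\epsilon=(0,v)$ gives an exact sequence
\begin{equation}
0\to\OO_X\xrightarrow{\ \epsilon\ }\widehat G\to G\to0.
\end{equation}
This is the pullback of the Euler sequence of $\PP^{K-1}$. Up to sign, its class is therefore the image $\eta\in H^1(X,G^*)$ of the class of $h$ in $H^1(\mathcal{X},\Omega^1_{\mathcal{X}})$.

We shall prove that $\eta^{n-1}\ne0$. To do so we construct a complex on $P$, to which Lemma 3.1 applies, and map it to the Koszul complex of $\epsilon$.

\medskip
\noindent Notation: We also write $x$ for a local generator of $H^{-1}\subset V^*\otimes\OO_P$. Thus $N^*=(V^*\otimes\OO_P)/(x)$. For $\xi\in V^*\otimes\OO_P$, the matrix $R(\xi)$ is obtained by applying $\xi$ to the entries of $R$.

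\medskip
Take four families of $K\times K$ matrices of indeterminates
\[
\rr(\xi),\quad d\rr(\xi),\quad\ba(f),\quad d\ba(f),\qquad\text{of degrees } 0,\ 1,\ 1,\ 2,
\]
depending linearly on $\xi\in V^*\otimes\OO_P$ and $f\in V\otimes\OO_P$. Let $\mathcal{W}$ be the free graded-commutative $\OO_P$-algebra on their entries, modulo the entries of $d\rr(x)$. It has the evident $\OO_P$-linear differential $d$.

The group $\Gamma=GL_K\times GL_K$ acts on $\mathcal{W}$, commuting with $d$, by the substitutions $\rr\mapsto g_1\rr g_2^{-1}$ and $\ba\mapsto g_2\ba g_1^{-1}$. A matrix over $\mathcal{W}$ is of {\em type I} if it transforms like $\rr$, and of {\em type II} if it transforms like $\ba$. An element of $\mathcal{W}$ is {\em semi-invariant} if it is multiplied by $\det g_1/\det g_2$.

Let $\Theta'_{ij}$ and $\Theta''_{ij}$ be the derivations by which the matrix units in the Lie algebras of the two factors act. For matrices $\beta,\gamma$ of degree 1, define the odd derivation $\ad_{\beta,\gamma}=\sum(\beta_{ij}\Theta'_{ij}+\gamma_{ij}\Theta''_{ij})$. On a matrix $Z$ of degree $|Z|$,
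\[
\ad_{\beta,\gamma}Z=\beta Z-(-1)^{|Z|}Z\gamma\quad\text{(type I)},\qquad
\ad_{\beta,\gamma}Z=\gamma Z-(-1)^{|Z|}Z\beta\quad\text{(type II)}.
\]
On semi-invariants it is multiplication by $\tr\beta-\tr\gamma$.

Locally on $P$, choose $f_0\in V\otimes\OO_P$ with $f_0(x)=1$, and set
\[
\rr_0=\rr(x),\qquad\ba_0=\ba(f_0),\qquad\nabla=d+\ad_{\rr_0\ba_0,\,\ba_0\rr_0},\qquad\Pi=d\ba_0+\ba_0\rr_0\ba_0.
\]
One should think of $\nabla$ as a covariant derivative, and of $\Pi$ as its curvature. Let $\mathcal{E}\subset\mathcal{W}$ be the subalgebra generated by the entries of
\begin{equation}
\rr(\xi),\quad\nabla\rr(\xi),\quad\ba(g),\quad\nabla\ba(g),\quad\Pi\qquad(\xi\in V^*\otimes\OO_P,\ g\in N).
\end{equation}
These matrices are all of type I or II, so $\mathcal{E}$ is stable under $\Gamma$. Let $\mathcal{C}^j$ be the sheaf of semi-invariants of degree $j$ in $\mathcal{E}$.

\begin{lemma}
(i) $\mathcal{E}$ does not depend on the local choices, and $d\,\mathcal{C}^j\subset\mathcal{C}^{j+1}$.

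(ii) $H^{n-j}(P,\mathcal{C}^j\otimes\omega_K)=0$ for $0\le j\le n-1$.
\end{lemma}

\noindent Proof: (i) Rescaling $x$, and $f_0$ inversely, leaves $\nabla$ unchanged and rescales $\Pi$. Next replace $f_0$ by $f_0+g$ with $g\in N$, and put $Z=\ba(g)$. Then $\nabla$ changes by $\ad_{\rr_0Z,\,Z\rr_0}$, which preserves $\mathcal{E}$, and $\Pi$ becomes $\Pi+\nabla Z+Z\rr_0Z$. So the new generators lie in $\mathcal{E}$, and by symmetry they generate it.

As $d\rr_0=0$, we have
\[
d(\rr_0\ba_0)+(\rr_0\ba_0)^2=\rr_0\Pi,\qquad d(\ba_0\rr_0)+(\ba_0\rr_0)^2=\Pi\rr_0 .
\]
Expanding the definitions now gives $\nabla\rr_0=0$, $\nabla\Pi=0$, and
\[
\nabla^2\rr(\xi)=\rr_0\Pi\,\rr(\xi)-\rr(\xi)\,\Pi\rr_0,\qquad
\nabla^2\ba(g)=\Pi\rr_0\,\ba(g)-\ba(g)\,\rr_0\Pi.
\]
Hence $\nabla\mathcal{E}\subset\mathcal{E}$. Since $\tr\rr_0\ba_0=\tr\ba_0\rr_0$, we have $\nabla=d$ on semi-invariants, and (i) follows.

(ii) Give $\mathcal{W}$ the increasing filtration by the number of factors $d\rr$, $d\ba$ in a monomial. The leading terms of the generators (2) are $\rr(\xi)$, $d\rr(\xi)$, $\ba(g)$, $d\ba(g)$ and $d\ba_0$. Both $\nabla\rr(\xi)$ and $d\rr(\xi)$ depend only on the class of $\xi$ in $N^*$. When $\xi$ and $g$ run through local bases of the appropriate bundles, the entries of these leading terms are part of a free set of generators of $\mathcal{W}$. Thus the associated graded algebra of $\mathcal{E}$ is the subalgebra they generate, namely
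\[
\Sym(V^*\otimes\Mat_K)\otimes\textstyle\bigwedge(N^*\otimes\Mat_K)\otimes\bigwedge(N\otimes\Mat_K)\otimes\Sym(V\otimes\Mat_K).
\]
The action of the centre of $\Gamma$ shows that the semi-invariants of degree $j$ have finite rank. As $\Gamma$ is reductive, they form a direct summand. So $\mathcal{C}^j$ has a finite filtration whose quotients are direct summands of sums of bundles $N^{*\otimes a}\otimes N^{\otimes b}$ with $a+b\le j$. Now apply Lemma 3.1. \done

We next define two kinds of matrices with entries in $\mathcal{F}\subset\bigwedge\mathcal{F}$. Let $\alpha(f)_{ij}\in S$ be the matrix whose only nonzero entry is $f$, in position $(j,i)$. Let $\zeta_{ij}=v_ie_j\in\C^K\otimes L$, where $e_1,\dots,e_K$ is the standard basis. Then
\[
\tr\zeta=\epsilon,\qquad\zeta v=\epsilon v,\qquad\zeta^2=\epsilon\zeta,\qquad R(x)\zeta=0.
\]
Define a homomorphism of graded algebras $\phi:\pi^*\mathcal{W}\to\bigwedge\mathcal{F}$ by
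\[
\rr(\xi)\mapsto R(\xi),\qquad d\rr(\xi)\mapsto R(\xi)\zeta,\qquad\ba(f)\mapsto\alpha(f),\qquad d\ba(f)\mapsto(\epsilon-\zeta)\alpha(f).
\]
It is well defined because $R(x)\zeta=0$.

\begin{lemma}
(i) $\phi(\pi^*\mathcal{E})\subset\bigwedge\widehat G$.

(ii) $\phi(dc)=(j+1)\,\epsilon\,\phi(c)$ for $c\in\mathcal{C}^j$.
\end{lemma}

\noindent Proof: (i) Work locally. For a row vector $u$, let $\iota_u$ be contraction with the linear form $(\dot R,\dot v)\mapsto u\dot R(x)v+uR(x)\dot v$. These forms span the annihilator of $\widehat G$, so $\bigwedge\widehat G$ is the common kernel of the $\iota_u$. From the definitions,
\[
\iota_u\alpha(f)=f(x)\,vu,\qquad\iota_u\zeta=vuR(x),\qquad\iota_u\epsilon=0.
\]
Put $\alpha_0=\alpha(f_0)$, $\lambda=R(x)\alpha_0$ and $\theta=\alpha_0R(x)-\zeta$. Then $\iota_u$ kills $\lambda$, $\theta$, and $\alpha(g)$ for $g\in N$. The images of the generators (2) are
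\[
R(\xi),\qquad\lambda R(\xi)-R(\xi)\theta,\qquad\alpha(g),\qquad(\epsilon+\theta)\alpha(g)+\alpha(g)\lambda,\qquad(\epsilon+\theta)\alpha_0.
\]
The first four are visibly killed by $\iota_u$. For the last, $\theta v=-\epsilon v$ gives $\iota_u((\epsilon+\theta)\alpha_0)=-(\epsilon+\theta)vu=0$.

(ii) We claim that for every homogeneous $c\in\mathcal{W}$,
\[
\phi(dc)=-\sum\zeta_{ij}\,\phi(\Theta''_{ij}c)+(\deg c)\,\epsilon\,\phi(c).
\]
Both sides are odd derivations along $\phi$, so it suffices to check the four families of generators. On a matrix $Z$, the first term on the right is $(-1)^{|Z|}\phi(Z)\zeta$ in type I, and $-\zeta\phi(Z)$ in type II. For $\rr$ and $\ba$ the claim is then the definition of $\phi$. For $d\rr$ and $d\ba$ the left side is zero, and the right side is respectively
\[
-R(\xi)\zeta^2+\epsilon R(\xi)\zeta=0,\qquad
\bigl(-\zeta(\epsilon-\zeta)+2\epsilon(\epsilon-\zeta)\bigr)\alpha(f)=(\epsilon\zeta+\epsilon\zeta-2\epsilon\zeta)\alpha(f)=0.
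\]
This proves the claim. If $c$ is semi-invariant, then $\Theta''_{ij}c$ is $-c$ for $i=j$ and $0$ otherwise, so the first term is $\epsilon\,\phi(c)$. \done

\begin{proposition}
For every $R\in S^\circ$, the class $\eta^{n-1}\in H^{n-1}(X,\bigwedge^{n-1}G^*)$ is nonzero.
\end{proposition}

\noindent Proof: Use \v{C}ech cochains for a finite affine cover of $P$ and its inverse image in $X$, with coboundary $\partial$. Let $\tau$ be an $n$-cocycle representing a nonzero class in $H^n(P,\omega)$. The determinant $\det\rr(x)$ is a global section of $\mathcal{C}^0\otimes H^K$, and $d$ kills it. By Lemma 3.2 we can successively find $(n-1-j)$-cochains $c_j$ with values in $\mathcal{C}^j\otimes\omega_K$, $0\le j\le n-1$, such that
\[
\partial c_0=\det\rr(x)\cdot\tau,\qquad\partial c_{j+1}=dc_j.
\]
Indeed at each step the right side is a cocycle, as $d$ commutes with $\partial$ and $d^2=0$.

Now $\det R(x)$ vanishes on $X$, so Lemma 3.3 gives
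\begin{equation}
\partial\phi(c_0)=0,\qquad\partial\phi(c_{j+1})=(j+1)\,\epsilon\,\phi(c_j).
\end{equation}
Hence the image of $\phi(c_j)$ in $\bigwedge^jG\otimes\omega_K$ is a cocycle. Let $b_j\in H^{n-1-j}(X,\bigwedge^jG\otimes\omega_K)$ be its class. From (1) we obtain the exact sequences
\[
\textstyle 0\to\bigwedge^jG\xrightarrow{\ \epsilon\ }\bigwedge^{j+1}\widehat G\to\bigwedge^{j+1}G\to0,
\]
whose connecting maps are, up to sign, contraction with $\eta$. So (3) says that $\eta\cdot b_{j+1}=\pm(j+1)b_j$, and therefore
\[
\eta^{n-1}\cdot b_{n-1}=\pm(n-1)!\,b_0.
\]

It remains to show that $b_0\ne0$. Let $Y\subset P$ be the divisor $\det R=0$. Substituting $R$ for $\rr$ in $c_0$ gives a cochain with values in $\omega_K$, whose coboundary is $\det R\cdot\tau$. Its restriction to $Y$ defines a class $b\in H^{n-1}(Y,\omega_K)$, with $b_0=\pi^*b$. The connecting map of
\[
0\to\omega\xrightarrow{\ \det R\ }\omega_K\to\omega_K|_Y\to0
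\]
sends $b$ to the class of $\tau$, so $b\ne0$.

Finally, push forward to $P$ the Koszul resolution of $\OO_X$ on $P\times\PP^{K-1}$. Only its first and last terms have cohomology along $\PP^{K-1}$. We find that $R^i\pi_*\OO_X=0$ for $i>0$, and that $\pi_*\OO_X$ is the cokernel of a map $H^{-K}\to\OO_P$. As $\det R$ annihilates this cokernel, the map is a nonzero constant times $\det R$. Thus $\pi_*\OO_X=\OO_Y$, the map $\pi^*$ is an isomorphism, and $b_0\ne0$. \done

We can now pass to Chow groups. Recall that a smooth complex variety $T$ has a multiplicative cycle class map $\CH^p(T)\to H^p(T,\Omega^p_T)$, see \cite{sri,cr}. The class of a smooth subvariety $Z$ of codimension $p$ comes from a class in $H^p_Z(T,\Omega_T^p)$. Where $Z$ has equations $s_1,\dots,s_p$, this class is given, up to sign, by the generalised fraction $ds_1\wedge\dots\wedge ds_p/(s_1\cdots s_p)$.

\begin{thm}
Let $R\in S$ be very general. Then $h^{n-1}\ne0$ in $\CH_0(X_R^\circ)\otimes\Q$.
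\end{thm}

\noindent Proof: Suppose not. By the localisation sequence, $h^{n-1}$ is then a rational combination of points of $X_R$ that lie over $D$. Both $\C$, by way of $R$, and an algebraic closure of $\C(S)$ are algebraically closed extensions of $\Q(S)$, of the same transcendence degree. They are therefore isomorphic over $\Q(S)$, and the same relation holds on the geometric generic fibre of $\mathcal{X}\to S$.

Spreading it out, we obtain an \'etale map $B\to S^\circ$ and a relation
\[
h^{n-1}=\sum q_i[Z_i]\quad\text{in }\CH^{n-1}(\mathcal{X}_B)\otimes\Q.
\]
Here each $Z_i$ is a section of $\mathcal{X}_B\to B$ lying over a component of $D$. Take cycle classes, and map them to $H^{n-1}(\mathcal{X}_B,\Omega^{n-1}_{\mathcal{X}_B/P})$.

By transversality, we can choose local equations $s_1,\dots,s_{n-1}$ for $Z_i$ in which $s_1$ is the equation of a component of $D$, pulled back from $P$. Then $ds_1=0$ in $\Omega^1_{\mathcal{X}_B/P}$. The sheaf $\Omega^{n-1}_{\mathcal{X}_B/P}$ is locally free, so its local cohomology sheaves along $Z_i$ vanish in degrees below $n-1$. Hence a class of degree $n-1$ with support in $Z_i$ is zero if it is locally zero. Thus every $[Z_i]$ maps to zero, and so does $h^{n-1}$. Restricting to a fibre of $\mathcal{X}_B\to B$ gives $\eta^{n-1}=0$, contrary to Proposition 3.1. \done

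\section{The number of laws}

We first enlarge the stencils, by the usual specialisation of rational equivalence.

\begin{proposition}
Let $R$ be an admissible $K\times K$ matrix, with $K\ge n$. Then $\mu(R)\ge n$.
\end{proposition}

\noindent Proof: If $n=1$, the coefficients of $1$ and $\sigma_1$ in $\det R$ are nonzero, since this is so for the matrix $(1+\sigma_1)I$. Hence $\det R$ is not a unit, and $M_R\ne0$.

Let $n\ge2$, and suppose that $\mu(R)\le n-1$. Then there are matrices $C$ and $F$, where $C$ has $n-1$ rows, such that $F\,(R;C)=I$. Let $S'\supset S$ be the space of all matrices with the stencils of $R$. Consider all solutions of this equation whose first matrix is in $S'$, and whose other two involve only the monomials occurring in $C$ and $F$. They form a variety $\mathcal{Y}$ defined over $\Q$. Its image in $S'$ contains $R$, and so contains a dense open set.

Let $R_0$ be very general in $S$. Choose a line through $R_0$ that meets this open set, and a curve in $\mathcal{Y}$ that dominates the line. Normalising, completing and shrinking this curve, we obtain a smooth curve $T$, a point $o\in T$, and a map $z\mapsto R_z$ from $T$ to $S'$ with $R_o=R_0$, which lifts to $\mathcal{Y}$ on $T\setminus\{o\}$.

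The equations $R_z(x)v=0$ define a subscheme of $T\times U\times\PP^{K-1}$. Its fibre over $o$ is $X^\circ_{R_0}$, which is smooth of the expected dimension. So the subscheme is smooth over $T$ along this fibre. Let $Z$ be the union of its irreducible components that meet the fibre. It has pure dimension $n$.

Away from $o$, the $n-1$ entries of $C_z(x)v$ are sections of $L$ with no common zero on $Z$. Hence $h^{n-1}\cap[Z]$ vanishes away from $o$, and so comes from a cycle on $X^\circ_{R_0}$. Now intersect with the Cartier divisor $X^\circ_{R_0}$, whose normal bundle is trivial. This operation kills cycles supported on the divisor, commutes with $h$, and sends $[Z]$ to $[X^\circ_{R_0}]$, by \cite[Proposition 2.6]{fu}. Therefore $h^{n-1}=0$ in $\CH_0(X^\circ_{R_0})$, which contradicts Theorem 3.1. \done

\begin{thm}
Let $R$ be an admissible $\ell\times k$ matrix. The least number of laws in a controller that reduces $\mathcal{B}(R)$ to zero is
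\[
\mu(R)=k-t=k-\min\{k,\ \ell,\ (\max(k,\ell)-n)_+\}.
\]
\end{thm}

\noindent Proof: By Proposition 2.1, $\mu(R)\le k-t$. Clearly $\mu(R)\ge0$, and $\mu(R)\ge k-\ell$ because $M_R$ has rank at least $k-\ell$.

Let $K=\max(k,\ell,n)$. Add rows and columns to $R$ to obtain an admissible $K\times K$ matrix $R^+$. The quotient of $M_{R^+}$ by its last $K-k$ standard generators is presented by the first $k$ columns of $R^+$, and is thus a quotient of $M_R$. By Proposition 4.1,
\[
n\le\mu(R^+)\le\mu(R)+K-k.
\]
Hence $\mu(R)\ge k-(K-n)=k-(\max(k,\ell)-n)_+$. The largest of our three lower bounds is $k-t$. \done

\begin{corr}
Let $R$ be admissible, with $M_R\ne0$. Then every presentation of $M_R$ has at least $k-t$ generators and at least $\ell-t$ relations. Thus the reduction in Proposition 2.1 is optimal in both respects.
\end{corr}

\noindent Proof: Let $M_R$ be presented by an $\ell'\times k'$ matrix. Then $k'\ge k-t$, so it suffices to show that $\ell'-k'\ge\ell-k$. If $\ell<k$, then $M_R$ has rank $k-\ell$, and this rank is at least $k'-\ell'$. If $\ell\ge k$, then Lemma 2.1 and Macaulay's theorem give $1\le\ell-k+1\le(\ell'-k'+1)_+$. \done

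Fix admissible stencils and a bound on the order of the controller. The matrices that have a controller within this bound, with fewer than $k-t$ laws and zero controlled system, form a constructible set defined over $\Q$. By Theorem 4.1 this set lies in a proper Zariski closed subset. When the order is not bounded, however, `very general' cannot always be replaced by `generic' in the sense of a Zariski open set.

\begin{proposition}
Among the $2\times2$ matrices over $\C[\sigma_1,\sigma_2]$ with entries of degree at most $2$, the very general ones have $\mu=2$, but those with $\mu=1$ are Zariski dense.
\end{proposition}

\noindent Proof: The first statement is Theorem 4.1. For the second, a general $R$ defines a smooth quartic $Y\subset\PP^2$, and a resolution
\[
0\to\OO(-2)^2\to\OO^2\to L\to0
\]
of a line bundle $L$ of degree 4 on $Y$. This resolution is minimal, so $(Y,L)$ determines $R$ up to $GL_2\times GL_2$, whose orbits have dimension at most 7. The matrices form a space of dimension 24, and the pairs $(Y,L)$ form an irreducible variety of dimension $14+3=17$. Hence $R\mapsto(Y,L)$ is dominant.

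The Jacobian of $Y$ has only countably many proper closed subgroups, and none contains all the differences of points of $Y$. So for very general $p,q\in Y$, the multiples of $p-q$ are Zariski dense. A projective transformation moves the line through $p$ and $q$ to infinity. It follows that the pairs $(Y,\OO_Y(4p+j(p-q)))$, with $p,q$ at infinity and $j\in\mathbb{Z}$, are dense among all pairs. The matrices that map to them are then dense too. For these, $L$ is trivial on the affine curve, so $M_R$ is cyclic and nonzero. \done

\section{Efficiency of controllers}

We return to the question of \cite{sr}. Let $\delta_m(R)$ be the largest degree of autonomy of $\mathcal{B}(R)\cap\mathcal{B}(C)$, as $C$ ranges over all controllers with $m$ laws, of any order. We call $C$ {\em optimal} if it attains $\delta_m(R)$. Equivalently, $C$ has the greatest strength, in the sense of \cite{sr}, among the controllers with $m$ laws.

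\begin{thm}
Let $R$ be an admissible $\ell\times k$ matrix. Then
\[
\delta_m(R)=\begin{cases}(\ell+m-k+1)_+&\text{if }m<k-t,\\ \infty&\text{if }m\ge k-t.\end{cases}
\]
In the first case a Zariski open dense set of constant matrices $C$ is optimal. The least number of laws that achieves degree of autonomy at least $s$, $1\le s\le n$, is
\[
\min\{k-t,\ (s+k-\ell-1)_+\}.
\]
\end{thm}

\noindent Proof: The second case is Theorem 4.1. In the first case every controlled system is nonzero, by the same theorem, so Macaulay's bound applies to all controllers. Let $C$ be a constant matrix such that $(R;C)$ is very general. By Lemma 2.1 it attains the bound. The constant matrices that attain the bound form a constructible set, defined over the field generated by the coefficients of $R$, and so they contain a dense open set. The last statement follows from the formula for $\delta_m(R)$. \done

\begin{corr}
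Let $R$ be admissible, and let $C$ be a controller with $m$ laws such that $(R;C)$ is admissible. Then $C$ fails to be optimal if and only if
\[
k-t\le m<n+k-\ell.
\]
This range is empty if and only if $\ell\ge\max(k,n)$.
\end{corr}

\noindent Proof: By Theorem 4.1 applied to $(R;C)$, the controlled system is zero if and only if $\ell+m\ge n+k$. Otherwise its degree of autonomy is $(\ell+m-k+1)_+$, by Lemma 2.1 and Macaulay's theorem. Comparison with Theorem 5.1 gives the range.

If $\ell\ge k$, then $k-t=\min\{k,(n+k-\ell)_+\}$, and the range is empty exactly when $\ell\ge n$. If $\ell<k$, then $k-t=\max\{k-\ell,\min(k,n)\}$, which is less than $n+k-\ell$. \done

\noindent Remark: For a square admissible system with $k\ge n$, very general laws are therefore as good as any. With $m<n$ of them the degree of autonomy is $m+1$, and $n$ of them give the zero behavior. For an under-determined admissible system, on the other hand, design always saves at least one law in reaching the zero behavior.

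\medskip
\noindent Remark: We have not determined $\mu$ for first order polynomial matrices with $\max(k,\ell)\le2n-2$, nor for stencils that omit some of the monomials in (a), (b) or (c). The example in Section 2 shows that the formula of Theorem 4.1 can fail there.

\end{document}
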